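# Sharp Hitting Times for the Inexact Broximal Point Method on Quadratic and Separable Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact broximal point method (Inexact BPM) minimizes a convex function over a ball of radius $t$ around the current iterate, up to an adversarial error. Abdikarimova, Mahran and Richtárik (2026) bound the number $K_t$ of steps needed to come within distance $t$ of the minimizers. Their bounds are independent of conditioning only for summable or very small errors.

We determine the worst case of $K_t$ exactly for convex quadratics, in every dimension $d$, for every initial distance $D_0$ and every sequence of tolerances not exceeding $t$. For a persistent tolerance $qt$ with $0<q<1$, the formula shows that their small-error condition cannot be relaxed. As $d$ grows, the worst case stays bounded under that condition, is $d+O(1)$ on its boundary, and has order $(1-q^2)^{-d/2}$ beyond it.

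For separable convex objectives, with no smoothness or growth assumption, we prove $K_t\le S_d(q)D_0/t$ for all $q<1$. The constant is explicit and optimal, and has order $(1-q^2)^{-d}$ for fixed $q>0$.

## 1 Introduction

Let $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex. We study the problem
$$\min_{x\in\mathbb R^d}\phi(x),$$
with nonempty solution set $\mathcal X_\star$ and optimal value $\phi_\star$.

The *Broximal Point Method* (BPM) moves to a minimizer of $\phi$ over the ball of radius $t$ around the current point (Carmon et al., 2020; Gruntkowska et al., 2025). From distance $D_0$, it reaches $\mathcal X_\star$ within $\lceil D_0^2/t^2\rceil$ steps, whatever the conditioning of $\phi$. Richtárik and Li (2026) show that this bound is asymptotically sharp in high dimension and improves to $O_d(1+D_0/t)$ in fixed dimension. The improvement uses the theory of self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015), which does not cover perturbed trajectories.

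Abdikarimova et al. (2026) allow an error of norm at most $\varepsilon_k$ in step $k$, and study the first time $K_t$ at which the distance to $\mathcal X_\star$ is at most $t$. They bound $K_t$ independently of $\phi$ in two regimes. One is the summable-error model of Rockafellar (1976). The other requires
$$\varepsilon_k\le\bar\varepsilon<D_0-\sqrt{D_0^2-t^2}. \tag{1}$$
For a general tolerance $\bar\varepsilon=qt<t$, their explicit bound needs strong convexity. On a quadratic with condition number $\kappa$, it can be as large as $\kappa D_0^2/((1-q)t)^2$.

We ask how far these bounds can be improved on quadratics. This is the class used in their experiment, and here the broximal step is the classical trust-region subproblem. The answer is an exact formula. A quadratic with $d$ eigenvalues lets the adversary split the run into at most $d$ blocks, and each block obeys a single Pythagorean relation. We then obtain the optimal constant for the larger class of separable convex objectives.

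The closest results known to us concern unperturbed methods. Gupta et al. (2021) show that gradient trajectories on quadratic and separable objectives have worst-case length of order $\sqrt d\,D_0$. Our constants reduce to $\sqrt d$ at $q=0$, and our examples, like theirs, use widely separated eigenvalues. Without errors, each coordinate moves monotonically. With errors it need not, and the upper bounds require different arguments. Performance estimation gives worst-case bounds for other inexact methods (Barré et al., 2020; Vernimmen and Glineur, 2025), but those bounds do not track the dimension.

Section 3 gives the formula for quadratics and its consequences for persistent and decaying errors. Section 4 treats separable objectives, and Section 5 evaluates the formula on an example. The remaining proofs are in Appendix A.

## 2 Preliminaries

Write $D_k=\operatorname{dist}(x_k,\mathcal X_\star)$. We assume throughout that $x_0\in\operatorname{dom}\phi$, that $D_0>t$, and that $0\le\varepsilon_k\le t$ for all $k$. While $D_k>t$, Inexact BPM produces
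$$y_{k+1}=\operatorname*{arg\,min}_{\|y-x_k\|\le t}\phi(y),\qquad \|x_{k+1}-y_{k+1}\|\le\varepsilon_k .$$
We set $y_0=x_0$ and $\varepsilon_{-1}=0$.

**Definition 2.1 (Hitting time).** The hitting time is $K_t=\inf\{k:D_k\le t\}$. For given $t$, $D_0$ and $\{\varepsilon_k\}$, let $\mathcal K_d$ be the supremum of $K_t$ over all convex quadratics on $\mathbb R^d$ that have a minimizer, all starting points at distance $D_0$, and all admissible errors.

For $k<K_t$, the point $y_{k+1}$ is unique and lies on the boundary of the ball. If $\phi$ is finite or $\varepsilon_{k-1}<t$, the interior of the ball meets $\operatorname{dom}\phi$. The subdifferential sum rule then gives
$$x_k=y_{k+1}+t\,\frac{g_{k+1}}{\|g_{k+1}\|},\qquad 0\ne g_{k+1}\in\partial\phi(y_{k+1}). \tag{2}$$

We also use two estimates of Abdikarimova et al. (2026, Lemma 3.1 and the proof of Theorem 4.2). For $k<K_t$,
$$D_{k+1}\le\sqrt{D_k^2-t^2}+\varepsilon_k . \tag{3}$$
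If all tolerances are at most $qt<t$, then also
$$\phi(y_{k+1})-\phi_\star\le\Big(1-\frac{(1-q)t}{\operatorname{dist}(y_k,\mathcal X_\star)}\Big)\big(\phi(y_k)-\phi_\star\big). \tag{4}$$

## 3 Quadratic objectives

### 3.1 Arbitrary tolerances

The formula uses a version of (3) in which consecutive steps are grouped.

**Definition 3.1 (Feasible partition).** Let $0=k_0<k_1<\dots<k_s=N$ be integers. Block $l$ has length $j_l=k_l-k_{l-1}$ and error budget $E_l=\sum_{k=k_{l-1}}^{k_l-1}\varepsilon_{k-1}$. Put
$$R_0=D_0,\qquad R_l=\sqrt{(R_{l-1}+E_l)^2-(j_lt)^2}. \tag{5}$$
This partition of $N$ is *feasible* if $R_{l-1}+E_l>j_lt$ for $l=1,\dots,s$.

**Theorem 3.2.** *For every $d\ge1$, every $D_0>t$ and all tolerances $\varepsilon_k\in[0,t]$,*
$$\mathcal K_d=\sup\{N:\ N\text{ has a feasible partition into at most } d \text{ blocks}\}.$$
*The lower bound uses only positive definite quadratics. The upper bound holds in any dimension if the Hessian has at most $d$ distinct positive eigenvalues.*

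For the upper bound, translate a minimizer to the origin and project the trajectory onto the range of the Hessian. This preserves (2) and the distances to $\mathcal X_\star$, and does not enlarge the errors. We may therefore take $\phi(y)=\frac12\langle y,Ay\rangle$, with distinct eigenvalues $0<a_1<\dots<a_p$. Set $a_0=0$.

Let $y_{<m}$ and $y_{\ge m}$ be the components of $y$ for the eigenvalues below $a_m$ and at least $a_m$. For $\tau\ge0$, define
$$\sigma_m(y)=\sqrt{\langle y_{\ge m},Ay_{\ge m}\rangle/a_m},\qquad F_{m,\tau}(y)=\sqrt{\|y_{<m}\|^2+(\sigma_m(y)+\tau)^2}.$$
The parameter $\tau$ records the total step length charged to the eigenvalue $a_m$. The next lemma shows that every step can be charged in full either to the current eigenvalue or to the next smaller one.

**Lemma 3.3.** *Let $y^+\neq0$, $n=Ay^+/\|Ay^+\|$ and $x=y^++tn$. Suppose $\|x-y\|\le\varepsilon\le t$. For every $m\in\{1,\dots,p\}$ and $\tau\ge0$, at least one of the following holds:*

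*(a) $F_{m,\tau+t}(y^+)\le F_{m,\tau}(y)+\varepsilon$;*

*(b) $m\ge2$, $\tau>0$, and $F_{m-1,t}(y^+)\le\sqrt{F_{m,\tau}(y)^2-\tau^2}+\varepsilon$.*

*Proof.* Abbreviate the subscripts $<m$ and $\ge m$ to $<$ and $\ge$, and let $\sigma=\sigma_m(y^+)$. Fix a positive $\alpha\in[a_{m-1},a_m]$, and set
$$\tau_\alpha=\Big(\frac{a_m}{\alpha}-1\Big)\sigma,\qquad H=\frac{\|Ay^+\|}{\alpha},\qquad \hat H=\sqrt{H^2\|n_<\|^2+(\sigma+\tau_\alpha)^2}.$$
Since $\|Ay^+_\ge\|\ge a_m\sigma$, we have $0<\hat H\le H$. With $F=F_{m,\tau_\alpha}(y)$, we first prove
$$(F+\varepsilon)^2\ge\|y^+_<\|^2+(\sigma+\tau_\alpha)^2+2t\hat H+t^2. \tag{6}$$

Define
$$\theta=\frac t{t+H},\quad \nu=\frac{\sigma+\tau_\alpha}{1-\theta},\quad w=x_<+(t+H)n_\ge,\quad Q=\sqrt{\|x_<\|^2+\nu^2}.$$
Cauchy–Schwarz in the inner product of $A$ gives $\langle w_\ge,y\rangle\le\nu\sigma_m(y)$. Direct computation gives $\langle w_\ge,y^+\rangle=\nu\sigma$. Consequently,
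$$\langle w,y\rangle+\nu\tau_\alpha\le QF,\qquad \langle w,x\rangle+\nu\tau_\alpha=\theta\|w\|^2+(1-\theta)Q^2. \tag{7}$$

On the eigenspace of each $a_i<a_m$, we have $y^+=(\alpha/a_i)Hn$ with $\alpha/a_i\ge1$. Hence
$$Z^2:=\|x_<\|^2-(t+H)^2\|n_<\|^2\ \ge\ \|y^+_<\|^2-H^2\|n_<\|^2\ \ge\ 0. \tag{8}$$
Moreover,
$$\|w\|^2=Z^2+(t+H)^2,\qquad Q^2=Z^2+\frac{\hat H^2}{(1-\theta)^2}.$$
Thus $\|w\|\ge Q>0$ and $\theta\|w\|\ge t\ge\varepsilon$. By (7),
$$Q(F+\varepsilon)\ge\theta\|w\|^2+(1-\theta)Q^2-\varepsilon(\|w\|-Q)\ge Q\big(\theta\|w\|+(1-\theta)Q\big).$$
The triangle inequality in $\mathbb R^2$ gives $\theta\|w\|+(1-\theta)Q\ge\sqrt{Z^2+(t+\hat H)^2}$. Together with (8), this proves (6).

If some admissible $\alpha$ has $\tau_\alpha=\tau$, then (a) follows from (6) and $\hat H\ge\sigma+\tau$. This covers $\tau=0$. It also covers $m=1$, where $\sigma>0$.

Otherwise $m\ge2$, and the choice $\alpha=a_{m-1}$ gives $\tau_\alpha<\tau$. Let $\rho=a_m/a_{m-1}$, and let $\eta$ be the norm of the component of $y^+$ for the eigenvalue $a_{m-1}$. Put
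$$h=\sqrt{\eta^2+\rho^2\sigma^2}\le\hat H,\qquad \sigma'=\sigma_{m-1}(y^+)=\sqrt{\eta^2+\rho\sigma^2}\le h .$$
By (6),
$$F+\varepsilon\ge U:=\sqrt{\|y^+_{<m-1}\|^2+(h+t)^2}.$$
The number $V=F_{m-1,t}(y^+)$ is the same expression with $\sigma'$ in place of $h$. So $U\ge V\ge t\ge\varepsilon$ and $U-V\le h-\sigma'$. It follows that
$$(U-\varepsilon)^2-(V-\varepsilon)^2=h^2-\sigma'^2+2t(h-\sigma')-2\varepsilon(U-V)\ge\rho(\rho-1)\sigma^2\ge\tau_\alpha^2 .$$
Therefore $(V-\varepsilon)^2\le F^2-\tau_\alpha^2$. Since $F_{m,\tau}(y)^2-\tau^2$ is nondecreasing in $\tau$, (b) follows. ∎

### 3.2 Persistent errors

Let $\varepsilon_k=qt$ for all $k\ge0$, where $0\le q<1$, and write $c=\sqrt{1-q^2}$. Define $W_0=0$ and
$$W_m=\frac{q+\sqrt{1+c^2W_{m-1}^2}}{c^2},\qquad\text{so that}\qquad W_m^2=W_{m-1}^2+(1+qW_m)^2. \tag{9}$$

**Theorem 3.4.** *For persistent tolerance $qt<t$,*
$$W_d\Big(\frac{D_0}t-d-1\Big)\le\mathcal K_d<W_d\Big(\frac{D_0}t-q\Big).$$

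On quadratics in fixed dimension, the hitting time is therefore at most linear in $D_0/t$ and bounded independently of the condition number, for every $q<1$.

To estimate the constant, note that (9) gives $W_1=1/(1-q)$ and $W_{m-1}/c\le W_m\le W_{m-1}/c+W_1$. For $q>0$, this yields
$$\frac{c^{1-d}}{1-q}\le W_d\le\frac{c^{1-d}}{(1-q)(1-c)}. \tag{10}$$
For $q^2<1/2$, inserting $1+q^2W^2\le(1+qW)^2\le2+2q^2W^2$ into (9) and summing gives
$$d(1-q^2)^{-d/2}\le W_d^2\le2d(1-2q^2)^{-d}.$$
The error-free constant $\sqrt d$ thus survives, up to a bounded factor, exactly when $q=O(d^{-1/2})$.

We next fix $D_0$ and let the dimension grow. For $q>0$, condition (1) is equivalent to $D_0<D_\star$, where
$$D_\star=\frac{1+q^2}{2q}\,t .$$

**Theorem 3.5.** *Fix $q\in(0,1)$ and $D_0>t$. For persistent tolerance $qt$, as $d\to\infty$,*
$$\mathcal K_d=\begin{cases}O(1),&D_0<D_\star,\\ d+O(1),&D_0=D_\star,\\ \Theta\big((1-q^2)^{-d/2}\big),&D_0>D_\star.\end{cases}$$
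*The implied constants depend only on $q$ and $D_0/t$.*

The first case is due to Abdikarimova et al. (2026, Theorem 3.4). The other two show that their condition is necessary for a dimension-free bound, even on quadratics. For example, exact BPM needs at most four steps from $D_0=2t$. With errors of size $t/2$, the worst case has order $(4/3)^{d/2}$.

The same analysis determines how far the trajectory can drift.

**Corollary 3.6.** *For a convex quadratic on $\mathbb R^d$, persistent tolerance $qt<t$ and $N\le K_t$,*
$$\operatorname{dist}(y_N,\mathcal X_\star)\le c^{1-d}D_0,$$
*and the constant $c^{1-d}$ is optimal. Consequently,*
$$\phi(y_N)-\phi_\star\le\Big(1-c^{d-1}\frac{(1-q)t}{D_0}\Big)^N\big(\phi(x_0)-\phi_\star\big).$$

### 3.3 Decaying errors

When all blocks have length one, (5) becomes (3) with equality. This identifies the schedules that admit a bound valid for all objectives and dimensions.

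**Corollary 3.7.** *Let $\varepsilon_k\in[0,t]$. Define $\bar D_0=D_0$ and $\bar D_{k+1}=\sqrt{\bar D_k^2-t^2}+\varepsilon_k$ while $\bar D_k>t$. The supremum of $K_t$ over all dimensions and all convex objectives is*
$$\bar K=\inf\{k:\bar D_k\le t\},$$
*and the supremum over quadratics is the same. For $\varepsilon_k=\beta t/\sqrt{k+1}$ with $\beta\in[0,1]$, the number $\bar K$ is finite for every $D_0$ if and only if $\beta<1$.*

Summability is thus far from necessary. The critical schedule is $t/\sqrt{k+1}$, including its constant.

## 4 Separable objectives

### 4.1 The optimal constant

Call $\phi$ *separable* if it is a sum of univariate functions $f_1,\dots,f_d$ of the coordinates in some orthonormal basis. The terms may be nonsmooth, extended-valued, or flat on an interval.

The two sides of a coordinate can now have unrelated slopes, so the adversary can use each coordinate twice. However, a point has positive components along at most $d$ of the $2d$ half-axes. This leads to a version of (9) with a window of length $d$.

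**Definition 4.1.** For $0\le q<1$, set $\omega_j=0$ for $j\le0$. For $m=1,\dots,2d$, define $\omega_m,\Omega_m>0$ by
$$\omega_m=1+q\,\Omega_m,\qquad \Omega_m^2=\omega_m^2+\omega_{m-1}^2+\dots+\omega_{m-d+1}^2. \tag{11}$$
Let $S_d(q)=\Omega_{2d}$.

System (11) is solved by the formula in (9), with $\omega_{m-1}^2+\dots+\omega_{m-d+1}^2$ in place of $W_{m-1}^2$. By induction, $\omega_m$ is nondecreasing in $m$ and continuous in $q$. Also $\Omega_m\le W_m$, with equality for $m\le d$.

**Theorem 4.2.** *Let $\phi$ be a separable, proper, closed, convex function on $\mathbb R^d$ with a minimizer. If $\varepsilon_k\le qt<t$ for all $k$, then*
$$K_t\le S_d(q)\,\frac{D_0}{t}.$$
*No smaller constant is valid, even for smooth, strongly convex, piecewise quadratic separable objectives. For fixed $q\in(0,1)$, we have $S_d(q)=\Theta\big((1-q^2)^{-d}\big)$.*

The proof assigns a weight to each half-axis at each step. The weight stays constant until the rescaled slope along that half-axis reaches it, and equals the rescaled slope afterwards. Each step then makes weighted progress at least $t$, while the total weighted progress is at most $S_d(q)D_0$.

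### 4.2 Discussion

**Table 1. Optimal constants.** The entries are the suprema of $tK_t/D_0$ in dimension $d$. The last column is for fixed $q\in(0,1)$.

| Objectives | No errors | Tolerance $qt$ | Order in $d$ |
|---|---|---|---|
| Convex quadratics | $\sqrt d$ | $W_d$ | $(1-q^2)^{-d/2}$ |
| Separable convex | $\sqrt d$ | $S_d(q)$ | $(1-q^2)^{-d}$ |

These results have two restrictions. First, the dimension-dependent upper bounds use the quadratic or separable structure, and we make no such claim for general convex objectives. Second, the examples use adversarial errors and widely separated curvatures. Some ill-conditioning is necessary, by the strongly convex bound recalled in Section 1.

## 5 Numerical illustration

Abdikarimova et al. (2026) run Inexact BPM on a planar quadratic with $t=1$ and $D_0=10\sqrt2$. Table 2 compares their figures with the worst case over all planar quadratics.

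**Table 2. Hitting times for $d=2$.**

| $\bar\varepsilon$ | Their observed $K_t$ | Their strongly convex bound | $\mathcal K_2$ | Block lengths |
|---|---|---|---|---|
| $0.03$ | $15$ | $426$ | $20$ | $(10,10)$ |
| $0.50$ | $30$ | $1600$ | $45$ | $(18,27)$ |
| $0.99$ | $1544$ | $4\cdot10^6$ | $10000$ | $(701,9299)$ |

Each listed partition is feasible. Its total length is the largest integer allowed by the strict upper bound in Theorem 3.4.

## 6 Conclusion

For tolerances up to the radius, the worst-case hitting time of Inexact BPM on quadratics is given by a scalar recursion with one block per eigenvalue. The recursion shows that the known small-error threshold is exact and that summability can be weakened to $\beta t/\sqrt{k+1}$ with $\beta<1$. On quadratic and separable objectives, bounds independent of conditioning survive every persistent tolerance below the radius. For a fixed positive relative error, their optimal constants are exponential in the dimension.

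## Appendix A. Proofs

### A.1 Proof of Theorem 3.2

**Upper bound.** We show that every integer $k$ with $1\le k\le K_t$ has a feasible partition into $s\le p$ blocks satisfying
$$F_{p-s+1,\,j_st}(y_k)\le R_{s-1}+E_s. \tag{12}$$
Since $y_k\ne0$, the left side exceeds $j_st$. Feasibility of the last block therefore follows from (12).

For $k=1$, apply Lemma 3.3 with $m=p$ and $\tau=\varepsilon=0$, using $F_{p,0}(y_0)=D_0$. To pass from $k$ to $k+1$, apply it with $y=y_k$, $y^+=y_{k+1}$, $\varepsilon=\varepsilon_{k-1}$, $m=p-s+1$ and $\tau=j_st$. In case (a), lengthen the last block by one. In case (b), we have $s<p$ and $F_{p-s,t}(y_{k+1})\le R_s+\varepsilon_{k-1}$, so append a block of length one. In both cases (12) is preserved.

**Lower bound.** We use the following lemma here and in Section A.6.

**Lemma A.1.** *Let $\xi_j(x)=\langle u_j,x\rangle$, where $u_1,\dots,u_d$ is the standard basis. Alternatively, let $\xi_j(x)=\max\{\langle u_j,x\rangle,0\}$, where $u_1,\dots,u_{2d}$ lists the standard basis vectors and their negatives. Put $\phi_M=\frac12\sum_jM^j\xi_j^2$.*

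*Suppose $\|x\|>t$, $\xi_m(x)\ge t$, and $\xi_j(x)=0$ for $j>m$. If $x^M\to x$ as $M\to\infty$, then the broximal point of $\phi_M$ at $x^M$ tends to $x-tu_m$.*

*Proof.* By (2), the broximal point is
$$x^M-\sum_jB_j\xi_j(x^M)u_j,\qquad B_j=\frac{\gamma M^j}{1+\gamma M^j},$$
for some $\gamma=\gamma(M)>0$. The nonzero terms of the sum are orthogonal. Along any subsequence on which each $B_j$ converges to some $\beta_j$,
$$\sum_{j\le m}\beta_j^2\xi_j(x)^2=t^2 .$$
If $\beta_m<1$, then $\gamma M^m$ is bounded, so $\beta_j=0$ for $j<m$. If $\beta_m=1$, the term $j=m$ is already at least $t^2$. In both cases all other terms vanish and $\beta_m\xi_m(x)=t$. ∎

Take a feasible partition of $N$ with $s\le d$ blocks, and the first family of Lemma A.1. Define
$$v_s=u_1,\qquad v_l=\frac{j_lt\,u_{s-l+1}+R_lv_{l+1}}{R_{l-1}+E_l}\quad(l<s).$$
By (5), $v_l$ is a unit vector and a nonnegative combination of $u_1,\dots,u_{s-l+1}$. Define a reference trajectory by $y_0=D_0v_1$ and
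$$x_k=y_k+\varepsilon_{k-1}v_l,\qquad y_{k+1}=x_k-tu_{s-l+1}\qquad(k_{l-1}\le k<k_l).$$
Then $y_{k_l}=R_lv_{l+1}$ for $l<s$, and $y_N$ is a positive multiple of $u_1$.

Consider block $l$, and let $m=s-l+1$. Coordinates above $m$ vanish throughout the block. Coordinate $m$ of $y_k$ is nonincreasing, because $\varepsilon_{k-1}\le t$. It ends nonnegative, so it is nonnegative throughout.

Also $y_{k+1}\ne0$. For $l<s$, its part below coordinate $m$ is a positive multiple of $v_{l+1}$. For $l=s$, its first coordinate is at least that of $y_N$. Hence every $x_k$ with $k<N$ satisfies the hypotheses of Lemma A.1.

Run Inexact BPM on $\phi_M$ from $x_0$ with the same error vectors. By Lemma A.1 and induction, its first $N$ steps converge to the reference trajectory. Since $\|x_k\|>t$ for $k<N$, we get $K_t\ge N$ for large $M$. ∎

### A.2 Proof of Theorem 3.4

Scale so that $t=1$. Then $E_1=q(j_1-1)$, and $E_l=qj_l$ for $l>1$. In this proof and the next, redefine $R_0=D_0-q$, so that
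$$R_l^2=(R_{l-1}+qj_l)^2-j_l^2\qquad(l\ge1). \tag{13}$$
With $m=d-l+1$, Cauchy–Schwarz and (9) give
$$W_{m-1}R_l+(1+qW_m)j_l\le W_m(R_{l-1}+qj_l).$$
Equivalently,
$$j_l+W_{m-1}R_l\le W_mR_{l-1}. \tag{14}$$
Summing gives $N\le W_dR_0$. If $s<d$, the inequality is strict because $W_{d-s}R_s>0$. If $s=d$, it is strict because feasibility gives $j_d<W_1R_{d-1}$.

For the lower bound, assume $\bar R_0:=D_0-d-1>0$. Run (13) from $\bar R_0$ with the positive real lengths determined by
$$\bar j_l=\frac{1+qW_m}{W_m}\,(\bar R_{l-1}+q\bar j_l),\qquad m=d-l+1 .$$
These lengths exist because $1+qW_m\le W_m$. They give equality in (14), so $\sum_{l\le d}\bar j_l=W_d\bar R_0$.

Now take $j_l=\lceil\bar j_l\rceil$. We claim that each block is feasible and that $R_l>\bar R_l+d-l$. The inequality holds for $l=0$. If it holds for $l-1$, then
$$R_{l-1}+qj_l>\|(\bar R_l,\bar j_l)\|+(d-l)+1\ge\|(\bar R_l+d-l,\ j_l)\|,$$
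which proves both claims for $l$. Theorem 3.2 gives $\mathcal K_d\ge W_d\bar R_0$. ∎

### A.3 Proof of Theorem 3.5

Keep $t=1$, and put $R_\star=D_\star-q=c^2/(2q)$. Recursion (13) has the two equivalent forms
$$R_l^2-R_{l-1}^2=2qj_l\,(R_{l-1}-j_lR_\star) \tag{15}$$
and
$$R_l^2-R_\star^2=\frac{R_{l-1}^2-R_\star^2}{c^2}+c^2\Big[\frac14-\Big(j_l-\frac{R_{l-1}}{2R_\star}\Big)^2\Big]. \tag{16}$$

Suppose $R_l\le R_\star-\delta$ for some $l$ and $\delta>0$. By (15), each later block of length $j$ lowers $R^2$ by at least $2q\delta j$. At most $R_\star^2/(2q\delta)$ steps remain. This proves the case $D_0<D_\star$.

If $D_0=D_\star$, blocks of length one keep $R_l=R_\star$, so $\mathcal K_d\ge d$. In any feasible partition, the first longer block has length below $R_\star/(1-q)$. By (15), it leaves $R_l^2\le R_\star^2-4qR_\star$, and hence $R_l\le R_\star-2q$. The previous paragraph then gives $\mathcal K_d\le d+O(1)$.

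If $D_0>D_\star$, choose each $j_l$ with $l<d$ as an integer nearest to $R_{l-1}/(2R_\star)$. By (16) and induction, $R_{l-1}>R_\star$, so $j_l\ge1$ and the block is feasible. Moreover,
$$R_{d-1}\ge c^{1-d}\sqrt{R_0^2-R_\star^2}. \tag{17}$$
Let $j_d$ be the largest integer below $R_{d-1}/(1-q)$, omitting the block if this integer is zero. Then $\mathcal K_d\ge R_{d-1}/(1-q)-1$. Theorem 3.4 and (10) give the matching upper bound. ∎

### A.4 Proof of Corollary 3.6

Since $E_l\le qj_lt$, maximizing (5) over real $j_l$ gives $R_l\le R_{l-1}/c$. We combine (12) with $\sigma_m(y)\ge\|y_{\ge m}\|$. If $s<p$, this gives $\|y_N\|\le R_s$. If $s=p$, it gives $\|y_N\|\le R_{p-1}+E_p-j_pt\le R_{p-1}$. In both cases $\|y_N\|\le c^{1-d}D_0$. The rate follows from (4).

Optimality is immediate at $N=0$ if $q=0$ or $d=1$. Otherwise, use the last partition of Section A.3. The trajectories of Section A.1 satisfy $\|y_{k_{d-1}}\|\to R_{d-1}$ as $M\to\infty$. Now let $D_0/t\to\infty$ in (17). ∎

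### A.5 Proof of Corollary 3.7

By (3) and induction, $K_t\le\bar K$. For the partition into blocks of length one, $R_{l-1}+E_l=\bar D_{l-1}$. This partition is therefore feasible for every finite $N\le\bar K$, and Theorem 3.2 with $d=N$ gives the lower bound.

Now let $t=1$ and $\varepsilon_k=\beta/\sqrt{k+1}$. If $\beta=1$ and $\bar D_k\ge\sqrt{k+2}$, then
$$\bar D_{k+1}\ge\frac{k+2}{\sqrt{k+1}}\ge\sqrt{k+3}.$$
So $\bar K=\infty$ whenever $D_0\ge\sqrt2$.

For $\beta<1$, $k\ge1$ and $D>1$, the AM–GM inequality gives
$$\sqrt{D^2-1}\le D-\frac1{2D}\le D+\frac{D}{2(k+1)}-\frac1{\sqrt{k+1}}\le D\sqrt{\frac{k+1}k}-\frac1{\sqrt{k+1}} .$$
Hence, for $1\le k<\bar K$,
$$\frac{\bar D_{k+1}}{\sqrt{k+1}}\le\frac{\bar D_k}{\sqrt k}-\frac{1-\beta}{k+1}.$$
The harmonic series diverges, so $\bar K<\infty$. ∎

### A.6 Proof of Theorem 4.2

We need two lemmas. The first bounds the weighted progress along one half-axis. In both, superscripts index steps.

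**Lemma A.2.** *Let $h\ge0$ be closed and convex on $\mathbb R$, with $h(0)=0$. Let $z^0,\dots,z^N\ge0$, and let $0\le g^k\in\partial h(z^k)$ for $k\ge1$. Let $b\ge0$ and $0=\lambda_0<\lambda_1\le\dots\le\lambda_N$. Assume that $\lambda_kg^k\le b$ whenever $\lambda_k>\lambda_{k-1}$.*

*Let $k_*$ be the first $k$ with $\lambda_kg^k\ge b$, or $\infty$ if there is none. Put $w^k=b$ for $k<k_*$, and $w^k=\lambda_kg^k$ for $k\ge k_*$. Then*
$$\sum_{k=1}^Nw^k(z^{k-1}-z^k)\le bz^0 .$$

*Proof.* Let $h^*$ be the convex conjugate of $h$. It is nonnegative, and finite on $[0,g^k]$ for each $k$. Define the finite, nonnegative numbers
$$P_k=\begin{cases}bz^k,&k<k_*,\\ \lambda_kh(z^k)+\lambda_kh^*(b/\lambda_k),&k\ge k_*.\end{cases}$$
It suffices to prove $P_k+w^k(z^{k-1}-z^k)\le P_{k-1}$. This is an equality for $k<k_*$. For $k\ge k_*$, Fenchel's equality rewrites the left side as
$$w^kz^{k-1}+I(\lambda_k),\qquad I(\lambda)=\lambda\big[h^*(b/\lambda)-h^*(w^k/\lambda)\big].$$
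If $w^k=b$, then $I=0$. Otherwise $I(\lambda)$ is $b-w^k$ times the slope of the chord of $h^*$ between $w^k/\lambda$ and $b/\lambda$.

*Case $k>k_*$.* Either $\lambda_k=\lambda_{k-1}$ or $w^k\le b$. Chord slopes are monotone in their endpoints, so $I(\lambda_k)\le I(\lambda_{k-1})$ in both cases. Fenchel's inequality gives $w^kz^{k-1}+I(\lambda_{k-1})\le P_{k-1}$.

*Case $k=k_*$.* If $w^k=b$, the left side equals $P_{k-1}$. If $w^k>b$, then $\lambda_k=\lambda_{k-1}$, so $k\ge2$ and $g^{k-1}<b/\lambda_k$. Since $z^{k-1}\in\partial h^*(g^{k-1})$, the chord slope is at least $z^{k-1}$. Thus $I(\lambda_k)\le(b-w^k)z^{k-1}$, as required. ∎

The second lemma chooses one sequence of multipliers for all half-axes.

**Lemma A.3.** *Let $0<\omega_1\le\dots\le\omega_J$, and let $g^1,\dots,g^N$ be nonzero vectors in $\mathbb R^J_+$. After relabeling the coordinates, there exist $b_j\in[0,\omega_j]$, indices $m_k\in\{1,\dots,J\}$, and $0=\lambda_0<\lambda_1\le\dots\le\lambda_N$ such that, for every $k\ge1$:*

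*(i) $\lambda_k\|g^k\|\ge\omega_{m_k}$;*

*(ii) $\max_{l\le k}\lambda_lg^l_j\ge b_j$ for all $j\ge m_k$;*

*(iii) if $\lambda_k>\lambda_{k-1}$, then $\lambda_kg^k_j\le b_j$ for all $j$.*

*Proof.* Set $\omega_{J+1}=\infty$. We maintain a vector $\pi$, initially zero, and an index $m$, initially $J+1$. Exactly $m-1$ coordinates are unlabeled. Write $\pi_{(1)}\le\dots\le\pi_{(m-1)}$ for their values.

In round $k$, increase a parameter $\mu$ continuously from zero, replacing $\pi$ by $\max\{\pi,\mu g^k\}$ coordinatewise. Whenever $\pi_{(j)}=\omega_j$ for some $j<m$, take the least such $j$ and do the following.

1. Give the unlabeled coordinates of ranks $j,\dots,m-1$ their ranks as labels.
2. Set their $b$-values equal to their current $\pi$-values.
3. Replace $m$ by $j$.

End the round at the first $\mu\ge\lambda_{k-1}$ at which, after any labeling, $\mu\|g^k\|\ge\omega_m$. Record $\lambda_k=\mu$ and $m_k=m$. Every round ends, because $g^k\neq0$ forces a labeling if $m=J+1$. After round $N$, label the remaining coordinates by rank and set their $b$-values to their $\pi$-values.

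By continuity, $\pi_{(j)}\le\omega_j$ always holds for $j<m$. Hence $b_j\le\omega_j$ for every $j$. During the rounds, each labeled coordinate satisfies $\omega_m\le b_j\le\pi_j$. This gives (ii), and (i) is the stopping rule.

For (iii), suppose $\lambda_k>\lambda_{k-1}$. A coordinate labeled at the final instant of round $k$, or later, has $b_j\ge\lambda_kg_j^k$. A coordinate labeled earlier has $b_j\ge\omega_{m'}$, where $m'$ is the value of $m$ just before that instant. The round did not end for $\mu$ slightly below $\lambda_k$, so $\omega_{m'}\ge\lambda_k\|g^k\|\ge\lambda_kg^k_j$. ∎

**Upper bound.** Translate the minimizer nearest to $x_0$ to the origin, and normalize $f_i(0)=0$. Define
$$z(x)=(x_+,x_-)\in\mathbb R_+^{2d},$$
where $x_\pm=\max\{\pm x,0\}$ coordinatewise. This map preserves norms and is $1$-Lipschitz. Each $z(x)$ has at most $d$ nonzero entries. To the two entries of coordinate $i$, attach the convex functions $s\mapsto f_i(s_+)$ and $s\mapsto f_i(-s_+)$. Call these $2d$ functions $h_j$.

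Fix a finite $N\le K_t$. With $g_k$ from (2), put $z^k=z(y_k)$ and $g^k=z(g_k)$. Since $0\in\partial f_i(0)$, no coordinate of $g_k$ has the opposite sign to the same coordinate of $y_k$. Therefore
$$g^k_j\in\partial h_j(z_j^k),\qquad z(x_{k-1})=z^k+t\,g^k/\|g^k\| .$$

Apply Lemma A.3 with $J=2d$ and the numbers (11). Define weights $w_j^k$ for each entry as in Lemma A.2, whose hypothesis is (iii). Summing over entries gives
$$\sum_{k=1}^N\langle w^k,z^{k-1}-z^k\rangle\le\langle b,z^0\rangle\le\Omega_{2d}D_0. \tag{18}$$
The last inequality holds because $z^0$ has at most $d$ nonzero entries.

We show that each term on the left is at least $t$. Let $m=m_k$ and $G=\lambda_k\|g^k\|\ge\omega_m$. Since $w^k\ge\lambda_kg^k$ coordinatewise, $\langle w^k,g^k\rangle/\|g^k\|\ge G$. The vector $e=z(x_{k-1})-z^{k-1}$ has norm at most $qt$. It is positive only on a set $T$ of at most $d$ entries.

By (ii), an entry with $w_j^k\ne\lambda_kg_j^k$ has $j<m$ and $w_j^k\le\omega_j$. It follows that
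$$\sum_{j\in T}(w_j^k)^2\le G^2+\omega_{m-1}^2+\dots+\omega_{m-d+1}^2 .$$
Indeed, if $T$ contains at most $d-1$ such entries, the others contribute at most $G^2$. If it contains $d$ of them, bound the largest by $G$. Thus
$$\langle w^k,z^{k-1}-z^k\rangle\ge t\Big(G-q\sqrt{G^2+\Omega_m^2-\omega_m^2}\Big)\ge t(\omega_m-q\Omega_m)=t,$$
because the middle expression is increasing in $G$. With (18), this gives $Nt\le S_d(q)D_0$.

**Optimality.** For $q=0$, we have $S_d(0)=W_d=\sqrt d$, and Theorem 3.4 applies. Otherwise fix $q'\in(0,q)$, compute (11) with $q'$, and scale so that $t=1$.

Use the second family of Lemma A.1, ordered so that $u_{d+i}=-u_i$. Any $d$ consecutive vectors $u_j$ are then orthonormal. Define the unit vectors
$$v_m=\frac1{\Omega_m}\sum_{j=\max\{1,m-d+1\}}^m\omega_ju_j .$$

Construct a polygonal path starting at $v_{2d}$. For $m=2d,\dots,1$ in turn, move with velocity $q'v_m-u_m$ until the $u_m$-coordinate is zero. Let $T_m\ge0$ be the duration of this stage. By induction, the path in stage $m$ is a nonnegative combination of the vectors occurring in $v_m$.

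Along the path, $\sum_j\omega_j\xi_j$ starts at $\Omega_{2d}$ and decreases at rate $\omega_m-q'\Omega_m=1$. The path ends at the origin. Hence $\sum_mT_m=S_d(q')$, and the origin is reached only at the final time.

Dilate the path by a large factor $\Lambda$, and divide stage $m$ into $\lceil\Lambda T_m\rceil$ equal steps. This gives points $y_0,\dots,y_{N+1}=0$ with $N\ge\Lambda S_d(q')-1$. For a step $k<N$ in stage $m$, set $x_k=y_{k+1}+u_m$. Then
$$x_k-y_k=q'v_m+o(1)\qquad(\Lambda\to\infty),$$
uniformly in $k$. For large $\Lambda$, these errors have norm at most $q$, and $\|x_0\|\le\Lambda+1$.

Each $x_k$ with $k<N$ satisfies the hypotheses of Lemma A.1. Run Inexact BPM on $\phi_M$ from $x_0$, with the errors $x_k-y_k$ for $1\le k<N$. For large $M$, we obtain $K_t\ge N$. Letting $\Lambda\to\infty$ and then $q'\to q$ proves optimality.

**Order of growth.** Fix $q\in(0,1)$. By (10), there is $C=C(q)$ with $\Omega_m\le W_m\le Cc^{-m}$. This gives the upper estimate.

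For $d<m\le2d$, (11) gives $c^2\Omega_m^2\ge\Omega_{m-1}^2-\omega_{m-d}^2$, and $\omega_{m-d}\le Cc^{d-m}$. Multiply by $c^{2m-2}$ and sum over $m$ to obtain
$$c^{4d}\,\Omega_{2d}^2\ge c^{2d}W_d^2-d\,C^2c^{2d-2}.$$
By (10), the first term on the right is bounded away from zero. The second tends to zero. Hence $S_d(q)=\Theta(c^{-2d})$. ∎
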